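# ON PROBABILISTIC CONSTRAINTS WITH UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## An asymptotic product inequality for log-concave distributions with normal or other regular marginals

## 1 Introduction

A joint probabilistic constraint requires that $m$ random inequalities hold simultaneously with probability at least $p$. With random right hand sides, the problem studied by PRÉKOPA [11] is

$$
\begin{aligned}
&\min f(\mathbf x)\\
&\text{subject to}\\
&\mathbf P(g_i(\mathbf x)\ge \beta_i,\ i=1,\dots,m)\ge p,\qquad \mathbf x\in D,
\end{aligned}\tag{1.1}
$$

where $f$ is convex, the $g_i$ are concave and $D$ is a convex polyhedron. The feasible set is convex whenever $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ has a log-concave distribution [12]. The last section of [11] points to a difficulty which this does not remove. In the nutrition problem the marginal distributions were available but the correlations were not, so the constraint could not be evaluated.

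We ask what the marginals guarantee when nothing is known about the joint distribution except log-concavity. Let $F$ be the distribution function of $\boldsymbol\beta$, let $F_i$ be that of $\beta_i$, and for a given $\mathbf z\in\mathbb R^m$ put

$$
\varepsilon_i=1-F_i(z_i),\qquad \varepsilon=\max_i\varepsilon_i,\qquad s=\sum_{i=1}^m\varepsilon_i .
$$

We call the $\varepsilon_i$ the individual risks. Rows of risk zero can be deleted, and we suppose $0<\varepsilon_i<1$. Our assumptions are the following.

**A.1.** The vector $\boldsymbol\beta$ has a log-concave density on $\mathbb R^m$ or on an affine subspace of it.

Under A.1 the functions $H_i=-\log(1-F_i)$ are convex, and $h_i=H_i'(z_i)$ exists and is positive. The second assumption concerns the marginals only. It limits how quickly $H_i$ leaves its tangent.

**A.2.** With a constant $A\ge1$, for every $i$,

$$
H_i\Big(z_i-\frac t{h_i}\Big)\le H_i(z_i)-t+\frac{At^2}{H_i(z_i)},\qquad 0\le t\le H_i(z_i).\tag{1.2}
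$$

Normal marginals satisfy A.2 with $A=2$ whenever $\varepsilon\le1/2$. Logistic and Laplace marginals, and the log-concave gamma and Weibull marginals, satisfy it for sufficiently small risks.

We prove that under A.1 and A.2

$$
F(\mathbf z)\ \ge\ \prod_{i=1}^mF_i(z_i)-\omega_A(\varepsilon),\qquad \lim_{\varepsilon\to0}\omega_A(\varepsilon)=0,\tag{1.3}
$$

where $\omega_A$ depends neither on $m$ nor on the joint distribution. Thus, **for such marginals, independence is asymptotically the worst log-concave dependence as the individual risks become small.** The total risk $s$ need not be small, and no symmetry or sign condition on correlations is imposed. The result is asymptotic: our constants are effective, but too weak for numerical use with a few dozen rows.

With arbitrary dependence and continuous marginals, the best lower bound is Boole's bound $\max(0,1-s)$; see LAI and ROBBINS [7] and, for its role in programming, XIE, AHMED and JIANG [16]. Inequality (1.3) replaces it, in the limit, by $e^{-s}$, which cannot be improved.

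Earlier product bounds use more information about the joint distribution. They hold for associated random variables [4]. For jointly normal variables they hold on symmetric rectangles by KHATRI [6] and ŠIDÁK [15], on symmetric convex sets by ROYEN [14], and on centered convex sets by NAKAMURA and TSUJI [10]; see also COURTADE [3]. For jointly normal standardized variables with equal $z_i$, MULGUND [9] determined the worst correlation matrix exactly. A log-concave vector with normal marginals need not be jointly normal, and it can behave worse than these results suggest (Theorem 5 below). GRECHUK and ZABARANKIN [5] use joint log-concavity as the information on dependence, for one two-sided constraint with known moments. We know of no earlier result of the form (1.3).

Section 2 collects elementary facts. Section 3 contains the main step: a violated row is almost always accompanied by many nearly violated ones. Section 4 proves (1.3). Section 5 shows that neither assumption can be omitted, and that log-concavity of the function $F$ cannot replace A.1. Section 6 returns to problem (1.1).

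## 2 Preliminary Lemmas

We write $\mathbf E[w;B]$ for the expectation of $w$ times the indicator of the event $B$. Introduce the rescaled variables

$$
X_i=h_i(\beta_i-z_i),\qquad i=1,\dots,m.
$$

Row $i$ is violated when $X_i>0$. The vector $\mathbf X$ also satisfies A.1.

We use the following theorems of PRÉKOPA [12], [13]; see also BORELL [2]. Affine images of log-concave distributions are log-concave. Integrating a log-concave function over some of its variables gives a log-concave function. Finally, if $U,V,W$ are Borel sets, not necessarily convex, and $\frac12(U+V)\subset W$, then

$$
\mathbf P(\mathbf X\in W)\ge\sqrt{\mathbf P(\mathbf X\in U)\,\mathbf P(\mathbf X\in V)}.\tag{2.1}
$$

**LEMMA 1** *Under A.1 and A.2,*

$$
\mathbf P(X_i>y)\le\varepsilon_ie^{-y}\qquad\text{for all real }y,\tag{2.2}
$$

$$
\mathbf P(X_i>-t)\ge\varepsilon_i\exp\Big(t-\frac{At^2}{\log(1/\varepsilon_i)}\Big)\qquad\text{for }0\le t\le\log(1/\varepsilon_i).\tag{2.3}
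$$

*If $w:\mathbb R^m\to[0,1]$ is log-concave, then $\mathbf E[w(\mathbf X);X_i>-t]$ is a log-concave function of $t$.*

PROOF. The convex function $H_i$ lies above its tangent at $z_i$, which is (2.2). Inequality (2.3) restates (1.2). The last assertion follows by integrating $w(\mathbf x)\mathbf 1\{x_i+t>0\}$, which is log-concave in $(\mathbf x,t)$, against the density of $\mathbf X$. □

Condition (1.2) is unaffected by changes of location and scale. In the next lemma we omit the subscript $i$.

**LEMMA 2** *(a) The standard normal distribution satisfies (1.2) with $A=2$ at every $z\ge0$.*

*(b) Let $H$ belong to a log-concave density. Suppose that on $[z_0,\infty)$ it is finite, positive and twice differentiable, with $HH''\le A(H')^2$ for some $A\ge2$. Then (1.2) holds whenever $H(z)\ge2H(z_0)$.*

PROOF. (a) If $Z$ is standard normal, then

$$
H'(y)=\mathbf E(Z\mid Z>y),\qquad H''(y)=1-\operatorname{Var}(Z\mid Z>y)\le1 .
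$$

Hence $H(z-t/h)\le H(z)-t+t^2/(2h^2)$. For $z\ge0$ we have $h\ge\max(z,\sqrt{2/\pi})$, and so $H(z)\le\log2+zh\le3h^2$. This proves (a).

(b) Put $u=H(z)$. For $t\ge u/2$ the right hand side of (1.2) is at least $u$, so the inequality holds. Let $t\le u/2$ and $z-t/h\le y\le z$. By convexity $H(y)\ge u-t\ge H(z_0)$, hence $y\ge z_0$. The hypothesis says that $H'/H^A$ is nonincreasing on $[z_0,\infty)$. Therefore

$$
H'(y)\ge h(1-t/u)^A\ge h(1-At/u).
$$

Integration over $y$ gives (1.2). □

Part (b) covers the other distributions named in the Introduction. The ratio $HH''/(H')^2$ is constant for the Weibull distributions, and it tends to zero at infinity for the gamma, logistic and Laplace distributions.

## 3 Auxiliary Lemmas on Isolated Violations

For a set $J$ of rows write

$$
N(y)=\#\{j\in J: X_j>y\}.
$$

If the total risk of $J$ is of order one, then (2.2) and (2.3) show that $\mathbf EN(-t)$ grows roughly like $e^t$ over a long range of $t$. This expectation could, however, be due to rare outcomes in which very many rows are close to violation. In that case it would seem to say nothing about the remaining outcomes.

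The next lemma shows that it does. Outcomes in which $N(-t)$ grows at a smaller exponential rate account for almost none of the violations.¹

¹ Looking at a random system from one of its exceedances, and accounting for the clump around it, is a standard point of view in extreme value theory; see ALDOUS [1].

**LEMMA 3** *Assume A.1 and A.2, and let $0<\theta<1$. There are an integer $r\ge1$ and positive numbers $\tau_1,\dots,\tau_r,\eta,\Lambda_*$, depending only on $A$ and $\theta$, with the following property. Let $\Lambda\ge\Lambda_*$, and let $J$ satisfy*

$$
\Lambda\le\log(1/\varepsilon_i)\le2\Lambda\quad(i\in J),\qquad\sum_{i\in J}\varepsilon_i\le\Lambda.\tag{3.1}
$$

*Then the event*

$$
B=\{N(-\tau_k\Lambda)\le e^{\theta\tau_k\Lambda},\ k=1,\dots,r\}
$$

*satisfies*

$$
\sum_{i\in J}\mathbf P(B,\ X_i>0)\le e^{-\eta\Lambda}.\tag{3.2}
$$

The idea is to take midpoints of outcomes in which $X_i>-L$ and outcomes in $B$ in which $X_i>0$. This halves the depth $L$, but it reduces the logarithm of the number of rows above that depth by a factor greater than two. After finitely many repetitions too few rows remain to carry the probability that (2.1) guarantees.

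PROOF. *Choice of constants.* Put

$$
q=\frac{2\theta}{1+\theta}<1,\qquad d=\frac{1-q}{16},\qquad L_k=2^{-k}\frac{d\Lambda}{A},
$$

and define

$$
u_0=3\Lambda,\qquad\Big(1+\frac1\theta\Big)u_{k+1}=u_k+4dL_k.\tag{3.3}
$$

The ratios $\rho_k=u_k/L_k$ do not depend on $\Lambda$. They satisfy $\rho_{k+1}=q(\rho_k+4d)$, so they converge to $4dq/(1-q)=q/4$. Choose $r\ge1$ such that $u_r\le L_r/2$, and put

$$
\tau_k=\frac{u_k}{\theta\Lambda},\qquad\zeta=dL_r,\qquad\eta=\frac{\zeta}{2\Lambda}.
$$

The numbers $r,\tau_k,\eta$ depend only on $A$ and $\theta$. With this notation

$$
B=\{N(-u_k/\theta)\le e^{u_k},\ k=1,\dots,r\}.
$$

Choose $\Lambda_*\ge1$ so large that for all $\Lambda\ge\Lambda_*$

$$
e^\zeta\ge2^{r+3}\Lambda,\qquad e^{\zeta/2}\ge\Lambda+1.\tag{3.4}
$$

Let

$$
J_0=\{i\in J:\ \mathbf P(B,\ X_i>0)\ge\varepsilon_ie^{-\zeta}\}.
$$

If $\sum_{i\in J_0}\varepsilon_i\le e^{-\zeta}$, then the left hand side of (3.2) is at most $(\Lambda+1)e^{-\zeta}\le e^{-\eta\Lambda}$, as required. We therefore suppose that $\sum_{i\in J_0}\varepsilon_i>e^{-\zeta}$ and derive a contradiction.

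*The inductive assertion.* We construct sets $J_0\supset J_1\supset\dots\supset J_r$ such that

$$
\sum_{i\in J_k}\varepsilon_i\ge2^{-k}e^{-\zeta}\tag{3.5}
$$

and, for every $i\in J_k$,

$$
\mathbf P\big(X_i>-L_k,\ N(-L_k)\le2e^{u_k}\big)\ \ge\ p_{ik}:=\tfrac12\,\varepsilon_i\,e^{(1-d)L_k-\zeta}.\tag{3.6}
$$

The count $N$ always refers to the whole of $J$.

For $k=0$ the restriction on $N$ is automatically satisfied, since (3.1) gives $|J|\le\Lambda e^{2\Lambda}\le e^{u_0}$. Also $L_0\le\Lambda$ and $AL_0^2/\Lambda=dL_0$. Thus (3.6) follows from (2.3).

Suppose that $J_k$ has been constructed, where $k<r$, and put

$$
y=\frac{u_{k+1}}\theta-L_k .
$$

*Removal of rare outcomes.* By (2.2) and Markov's inequality,

$$
\mathbf P\big(N(y)>e^{u_{k+1}}\big)\le\Lambda e^{-y-u_{k+1}}.
$$

Consider the numbers

$$
b_i=\mathbf P\big(X_i>-L_k,\ N(-L_k)\le2e^{u_k},\ N(y)>e^{u_{k+1}}\big),\qquad i\in J.
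$$

An outcome belongs to at most $2e^{u_k}$ of these events. Hence, by (3.3),

$$
\sum_{i\in J}b_i\le2\Lambda e^{u_k-y-u_{k+1}}=2\Lambda e^{(1-4d)L_k}.\tag{3.7}
$$

Let $J_{k+1}=\{i\in J_k:b_i\le p_{ik}/2\}$. Using (3.7), the inequality $dL_k\ge\zeta$, and (3.4), we get

$$
\sum_{i\in J_k\setminus J_{k+1}}\varepsilon_i\le8\Lambda e^{\zeta-3dL_k}\le8\Lambda e^{-2\zeta}\le2^{-r}e^{-\zeta}.
$$

Thus (3.5) holds for $k+1$.

*Passage to midpoints.* Fix $i\in J_{k+1}$ and regard the events

$$
U=\{X_i>-L_k,\ N(y)\le e^{u_{k+1}}\},\qquad V=\{X_i>0,\ N(-u_{k+1}/\theta)\le e^{u_{k+1}}\}
$$

as Borel subsets of $\mathbb R^m$. The probability of $U$ is at least $p_{ik}-b_i\ge p_{ik}/2$. The probability of $V$ is at least $\varepsilon_ie^{-\zeta}$, because $i\in J_0$.

Let $\mathbf x\in U$, $\mathbf x'\in V$ and $\mathbf v=(\mathbf x+\mathbf x')/2$. Then $v_i>-L_{k+1}$. Moreover

$$
\frac12\Big(y-\frac{u_{k+1}}\theta\Big)=-L_{k+1},
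$$

so $v_j>-L_{k+1}$ is possible only if $x_j>y$ or $x_j'>-u_{k+1}/\theta$. There are at most $2e^{u_{k+1}}$ such indices $j\in J$. Consequently $\frac12(U+V)$ is contained in the event of (3.6) for $k+1$. By (2.1), the probability of that event is at least

$$
\sqrt{\tfrac12p_{ik}\,\varepsilon_ie^{-\zeta}}=p_{i,k+1}.
$$

This completes the induction.

*The contradiction.* Sum (3.6) for $k=r$ over $i\in J_r$. Each outcome is counted at most $2e^{u_r}$ times, so

$$
2e^{L_r/2}\ \ge\ 2e^{u_r}\ \ge\ \sum_{i\in J_r}p_{ir}\ \ge\ 2^{-r-1}e^{(1-3d)L_r}.
$$

Since $d\le1/16$, we have $\frac12-3d\ge d$. It follows that $e^\zeta\le2^{r+2}$, contrary to (3.4). □

We shall use Lemma 3 in the following form, where the risks may be of entirely different sizes.

**LEMMA 4** *Assume A.1 and A.2, and let $0<\theta_0<1$ and $\ell>0$. There are $c\in(0,1]$ and $\varepsilon_*>0$, depending only on $A,\theta_0,\ell$, with the following property. Suppose that $\varepsilon\le\varepsilon_*$ and $s\le\log(1/\varepsilon)$. If a random variable $0\le w\le1$ and a set $J$ of rows satisfy*

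$$
\mathbf E[w;X_i>-t]\le\varepsilon_ie^{\theta_0t}\qquad(i\in J,\ t\ge\ell),\tag{3.8}
$$

*then*

$$
\mathbf E[w;\ X_i>0\text{ for some }i\in J]\le\varepsilon^c.\tag{3.9}
$$

PROOF. Put $\theta=(1+\theta_0)/2$ and take the constants of Lemma 3. For $n=0,1,\dots$ let

$$
\Lambda_n=2^n\log(1/\varepsilon),\qquad J^{(n)}=\{i\in J:\Lambda_n\le\log(1/\varepsilon_i)<2\Lambda_n\}.
$$

These sets partition $J$, and $J^{(n)}$ satisfies (3.1) with $\Lambda=\Lambda_n$. Let $B_n$ be the corresponding event of Lemma 3.

If $\varepsilon_*$ is small enough, then $\Lambda_n\ge\Lambda_*$ and $\tau_k\Lambda_n\ge\ell$ for all $n$ and $k$. By (3.8) and Markov's inequality for the measure $w\,d\mathbf P$,

$$
\mathbf E[w;B_n^{\,c}]\le\Lambda_n\sum_{k=1}^re^{-(\theta-\theta_0)\tau_k\Lambda_n}.
$$

Combining this with (3.2), we obtain

$$
\mathbf E[w;\ X_i>0\text{ for some }i\in J^{(n)}]\le e^{-\eta\Lambda_n}+\Lambda_n\sum_{k=1}^re^{-(\theta-\theta_0)\tau_k\Lambda_n}.
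$$

Let $3c$ be the smallest of the numbers $1$, $\eta$ and $(\theta-\theta_0)\tau_k$, $k=1,\dots,r$. After a further decrease of $\varepsilon_*$, the right hand side is at most $e^{-2c\Lambda_n}$ for every $n$, and $\varepsilon^c\le1/2$. Summation over $n$ bounds the left hand side of (3.9) by $2\varepsilon^{2c}\le\varepsilon^c$. □

## 4 Product Inequalities for Probability Distribution Functions

**THEOREM 1** *For every $A\ge1$ and $\delta>0$ there are $c>0$ and $\varepsilon_*>0$, depending only on $A$ and $\delta$, such that the following holds for every $m$. If A.1 and A.2 are satisfied and $\varepsilon\le\varepsilon_*$, then*

$$
F(\mathbf z)\ \ge\ e^{-(1+\delta)s}-\varepsilon^c\ \ge\ \prod_{i=1}^mF_i(z_i)^{1+\delta}-\varepsilon^c.\tag{4.1}
$$

We first replace every constraint by a mild penalty, whose cost can be bounded from the marginals. Penalties are then exchanged for true constraints one row at a time, in the manner of Lindeberg's method. Lemma 4 takes care of the rows for which the exchange would lose probability.

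PROOF. The second inequality follows from $1-\varepsilon_i\le e^{-\varepsilon_i}$. To prove the first, define

$$
\kappa=\Big(\int_0^\ell(e^{\theta_0t}-1)\,dt\Big)^{-1}.\tag{4.2}
$$

As $\theta_0\to1$, the product $\kappa e^\ell$ tends to $(1-(1+\ell)e^{-\ell})^{-1}$. We can therefore choose first $\ell>0$ and then $\theta_0\in(0,1)$, depending only on $\delta$, so that $\kappa e^\ell\le1+\delta$. Take $c$ and $\varepsilon_*$ from Lemma 4. If $s>\log(1/\varepsilon)$, the middle expression in (4.1) is negative. We may thus assume $s\le\log(1/\varepsilon)$.

For a set $J$ of rows put

$$
w_J=\prod_{i\notin J}\mathbf 1\{X_i\le0\}\ \prod_{i\in J}e^{-\kappa(X_i+\ell)_+},
$$

where $a_+=\max(a,0)$. Each $w_J$ is a log-concave function of $\mathbf X$ with values in $[0,1]$. Among the sets that maximize $\mathbf Ew_J$, fix one with the fewest elements, and call it $J$.

By (2.2) we have $\mathbf E(X_i+\ell)_+\le\varepsilon_ie^\ell$. Comparison with the set of all rows, followed by Jensen's inequality, gives

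$$
\mathbf Ew_J\ge\mathbf E\exp\Big(-\kappa\sum_{i=1}^m(X_i+\ell)_+\Big)\ge e^{-\kappa e^\ell s}\ge e^{-(1+\delta)s}.\tag{4.3}
$$

Let $i\in J$ and write $M(t)=\mathbf E[w_J;X_i>-t]$. From $e^a\ge1+a$ we get

$$
w_{J\setminus\{i\}}-w_J\ \ge\ w_J\Big(\kappa(X_i+\ell)_+\mathbf 1\{X_i\le0\}-\mathbf 1\{X_i>0\}\Big).
$$

The left hand side has negative expectation, by the choice of $J$. Also

$$
(X_i+\ell)_+\mathbf 1\{X_i\le0\}=\int_0^\ell\mathbf 1\{-t<X_i\le0\}\,dt .
$$

Hence

$$
\kappa\int_0^\ell\big(M(t)-M(0)\big)\,dt<M(0).\tag{4.4}
$$

Since $M$ is nondecreasing, it follows that $M(0)>0$. In view of (4.2), inequality (4.4) further implies that $M(t_0)<e^{\theta_0t_0}M(0)$ for some $t_0\in(0,\ell]$.

By Lemma 1, $\log M$ is concave, so $t^{-1}\log(M(t)/M(0))$ is nonincreasing for $t>0$. Therefore

$$
M(t)\le M(0)e^{\theta_0t}\le\varepsilon_ie^{\theta_0t}\qquad(t\ge\ell).
$$

Thus $w_J$ and $J$ satisfy (3.8). Lemma 4 and (4.3) now give

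$$
F(\mathbf z)\ \ge\ \mathbf E[w_J;\ X_i\le0\text{ for all }i\in J]\ \ge\ \mathbf Ew_J-\varepsilon^c\ \ge\ e^{-(1+\delta)s}-\varepsilon^c.\qquad\square
$$

This determines the worst case for prescribed marginals, up to an error that vanishes with the individual risks.

**THEOREM 2** *For each $A\ge1$ there is a nondecreasing function $\omega_A$, with $\omega_A(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds for every $m$. Let $F_1,\dots,F_m$ have log-concave densities and satisfy A.2 at $\mathbf z$. Then*

$$
\prod_{i=1}^mF_i(z_i)-\omega_A(\varepsilon)\ \le\ \inf F(\mathbf z)\ \le\ \prod_{i=1}^mF_i(z_i),\tag{4.5}
$$

*where the infimum is over all log-concave distributions with these marginals.*

PROOF. The product distribution is log-concave, which gives the upper bound. Define $\omega_A(t)$ as the supremum of $(\prod_iF_i(z_i)-F(\mathbf z))_+$ over all systems, of any dimension, that satisfy A.1, A.2 and $\varepsilon\le t$. For $0<y\le1$ we have

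$$
y-y^{1+\delta}\le\delta y\log(1/y)\le\delta/e.
$$

Theorem 1 therefore gives $\limsup_{t\to0}\omega_A(t)\le\delta/e$ for every $\delta>0$. □

For normal marginals we obtain an asymptotic form of Šidák's inequality in which joint normality is replaced by log-concavity.

**THEOREM 3** *Let $\boldsymbol\beta$ be log-concave with nondegenerate normal marginals.*

*(a) If $I_1,\dots,I_m$ are finite or infinite intervals and $\mathbf P(\beta_i\notin I_i)\le\varepsilon\le1/2$ for every $i$, then*

$$
\mathbf P(\beta_i\in I_i,\ i=1,\dots,m)\ge\prod_{i=1}^m\mathbf P(\beta_i\in I_i)-\omega_2(\varepsilon).
$$

*(b) If the marginals have the standard normal distribution function $\Phi$ and $m\ge4$, then for every real $z$*

$$
\mathbf P\big(\max_i\beta_i\le z\big)\ge\Phi(z)^m-\max\big(e^{-\sqrt m},\ \omega_2(m^{-1/2})\big).
$$

PROOF. (a) The vector $(\boldsymbol\beta,-\boldsymbol\beta)$ satisfies A.1. Treat each finite endpoint as a separate row and apply Lemma 2(a) and Theorem 2. If the two tails of $I_i$ have probabilities $a$ and $b$, then $(1-a)(1-b)\ge1-a-b=\mathbf P(\beta_i\in I_i)$.

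(b) If $1-\Phi(z)\le m^{-1/2}$, apply (a). Otherwise $\Phi(z)^m\le e^{-\sqrt m}$. □

By (b), the maximum of a log-concave vector with standard normal marginals is stochastically no larger than the maximum of independent ones, up to an error that tends to zero uniformly as $m\to\infty$.

## 5 The Role of the Assumptions

Quasi-concavity of $F$ is enough to make problem (1.1) convex [11]. The next theorem shows that (1.3) does not follow from this property, or even from log-concavity of $F$. It also shows that some condition on the marginals is needed.

**THEOREM 4** *For each $m\ge3$ there are systems with*

$$
\varepsilon_1=\dots=\varepsilon_m=\frac1{2m-2},\qquad F(\mathbf z)=1-s,
$$

*of each of the following kinds:*

*(a) systems satisfying A.1;*

*(b) systems with unit exponential marginals, satisfying A.2 with $A=1$, whose distribution function is log-concave.*

*For these systems $F(\mathbf z)\to1/2$ and $\prod_iF_i(z_i)\to e^{-1/2}>0.6$ as $m\to\infty$.*

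PROOF. (a) Let $\mathbf z=\mathbf 0$ and give $\boldsymbol\beta$ a density proportional to $e^{x_1+\dots+x_m}$ on the convex cone

$$
\{\mathbf x:\ x_i+x_j\le0\text{ for all }i\ne j\}.
$$

At most one coordinate is positive. The integral over the nonpositive orthant is $1$. The integral over the part of the cone where $x_i>0$ is

$$
\int_0^\infty e^te^{-(m-1)t}\,dt=\frac1{m-2}.
$$

Normalization gives the stated values.

(b) In this example the common function $H$ of the marginals is a convex increasing bijection of $\mathbb R$ onto $(0,\infty)$. The variables $H(\beta_i)$ are unit exponential, and so they satisfy (1.2) with $A=1$. Their joint distribution function is

$$
F\big(H^{-1}(y_1),\dots,H^{-1}(y_m)\big)
$$

on the positive orthant and zero elsewhere. It is log-concave, because $F$ is log-concave and nondecreasing and $H^{-1}$ is concave. At the thresholds $H(0)$ the probabilities are those of (a). □

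Even with normal marginals, the error in (1.3) cannot be bounded by a power of $\varepsilon$.

**THEOREM 5** *For all sufficiently large $n$ there is a log-concave distribution on $\mathbb R^{2n}$ with standard normal marginals such that, at $z=\Phi^{-1}(1-1/n)$,*

$$
F(z,\dots,z)\le\Phi(z)^{2n}-\frac1{8000\log n}.
$$

*In particular, Theorem 1 fails for $\delta=0$.*

PROOF. We may assume $z\ge1$. On $\mathbb R^n$, with the standard normal distribution, put

$$
S(\mathbf x)=\sum_{i=1}^ne^{2z(x_i-z)},\qquad\chi=e^{-S}-\mathbf Ee^{-S}.
$$

Since $|\nabla S|\le2zS$ and $0\preceq\nabla^2S\preceq4z^2S\,I$, we have

$$
|\chi|\le1,\qquad|\nabla\chi|\le z,\qquad\|\nabla^2\chi\|\le4z^2,
$$

where $\|\cdot\|$ is the operator norm. Multiply the standard normal density on $\mathbb R^{2n}$ by

$$
R(\mathbf x,\mathbf y)=1-\frac{\chi(\mathbf x)\chi(\mathbf y)}{10z^2}.
$$

As $\mathbf E\chi=0$, the result is a probability density with standard normal marginals. We have $R\ge1/2$ and $\|\nabla^2R\|\le1/2$. Hence $\nabla^2\log R\preceq\nabla^2R/R\preceq I$, and the new density is log-concave.

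Its distribution function satisfies

$$
F(z,\dots,z)=\Phi(z)^{2n}-\frac{C^2}{10z^2},\qquad C=\mathbf E\big[\chi;\ \max_ix_i\le z\big].
$$

Let $Z$ be standard normal, let $T=e^{2z(Z-z)}$, and put $a=\mathbf E[e^{-T};Z\le z]$ and $b=\mathbf E[e^{-T};Z>z]$. Since $\mathbf E[T;Z\le z]=\Phi(-z)=1/n$, we have $a\ge1-2/n$. Also $b\le1/(en)$. Therefore

$$
C=a^n\Big[1-\Big(1-\frac1n\Big)^n\Big(1+\frac ba\Big)^n\Big],\qquad\liminf_{n\to\infty}C\ge e^{-2}\big(1-e^{1/e-1}\big)>\frac1{20}.
$$

The assertion follows from $z^2\le2\log n$. □

**REMARK 1** We do not determine the exact order of $\omega_A$. Nor do we know whether the term $\varepsilon^c$ in (4.1) can be omitted. Because of this term, Theorem 1 gives no information when $s$ is large compared with $\log(1/\varepsilon)$.

## 6 Application to the Programming Problem and the Nutrition Problem

Fix $\varepsilon\in(0,1)$. Let the marginals have log-concave densities and satisfy (1.2), with a common $A$, at all points of risk in $(0,\varepsilon]$. We add individual reliability requirements to (1.1) by replacing $D$ with

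$$
D_\varepsilon=\{\mathbf x\in D:\ F_i(g_i(\mathbf x))\ge1-\varepsilon,\ i=1,\dots,m\}.
$$

Let $D_{\rm lc}(p)$ be the set of those $\mathbf x\in D_\varepsilon$ that satisfy the probabilistic constraint of (1.1) for *every* log-concave distribution with the given marginals. Let

$$
D_{\rm ind}(p)=\Big\{\mathbf x\in D_\varepsilon:\ \sum_{i=1}^m\log F_i(g_i(\mathbf x))\ge\log p\Big\}.
$$

This is the feasible set of the independent model of MILLER and WAGNER [8]. It is convex and involves only univariate distribution functions. Denote the infima of $f$ on the two sets by $v_{\rm lc}(p)$ and $v_{\rm ind}(p)$, with the value $+\infty$ for an empty set.

**THEOREM 6** *Under these assumptions, for every $m$ and every $0<p<1$,*

$$
D_{\rm ind}\big(p+\omega_A(\varepsilon)\big)\subset D_{\rm lc}(p)\subset D_{\rm ind}(p),
$$

*and consequently*

$$
v_{\rm ind}(p)\le v_{\rm lc}(p)\le v_{\rm ind}\big(p+\omega_A(\varepsilon)\big).
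$$

PROOF. Apply Theorem 2 with $z_i=g_i(\mathbf x)$, after deleting the rows of risk zero. □

**REMARK 2** Inequality (1.3) also applies to rows $\boldsymbol\xi_i'\mathbf x\ge\beta_i$ with random coefficients. Suppose that the whole array of coefficients and right hand sides is log-concave, and that each row $(\boldsymbol\xi_i,\beta_i)$ is normal. For fixed $\mathbf x$, the variables $\beta_i-\boldsymbol\xi_i'\mathbf x$ form a log-concave vector whose components are normal or constant. If every individual risk is at most $\varepsilon\le1/2$, the joint probability is therefore at least the product of the row probabilities minus $\omega_2(\varepsilon)$.

In the nutrition problem of [11], $\beta_i$ is the requirement for nutrient $i$ of a randomly chosen individual, and $g_i(\mathbf x)$ is the amount that the diet supplies. Thus $\varepsilon_i$ is the fraction of the population left short of that nutrient. If the dependence is arbitrary, a fraction $p$ of the population is certain to be adequately fed only when $\sum_i\varepsilon_i\le1-p$.

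Suppose instead that the requirements are jointly log-concave with, for example, normal marginals. Then, in the limit of many nutrients with small individual risks, the admissible total is exactly $\log(1/p)$. In this limit the diet can be planned without the missing correlations: calculating as if the requirements were independent is safe, and no less conservative calculation is safe for all such distributions.
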